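# Asymptotic normality of out-of-bag random forest estimators of quantile oriented sensitivity indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile Oriented Sensitivity Analysis (QOSA) indices measure how much a group of inputs tells about a quantile of the output. Wang, Maume-Deschamps and Prieur estimate them from the out-of-bag predictions of one projected random forest, and prove convergence in probability. We determine the fluctuations of their estimator: its error is the sum of an i.i.d. average, an explicit nonpositive bias, and a remainder $o_P(n^{-1/2})$. The trees may be greedy and non-honest, each one uses a fixed fraction of the sample, and their number is arbitrary. This yields lower confidence bounds for indices of any order. For first-order indices with capped leaf sizes, it yields a central limit theorem centred at the true index. The conditional density has to be bounded below near the quantile, and we show that this condition cannot be dropped. If the leaf quantiles are averaged instead of the leaf distribution functions, the same expansion holds without any density or smoothness assumption.

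**Key words:** Quantile Oriented Sensitivity Analysis, projected forest, out-of-bag error, central limit theorem, algorithmic stability.

## 1 Introduction

Global sensitivity analysis ranks the inputs of a model by their influence on the output. When the quantity of interest is a quantile, the natural measures are the QOSA indices of Fort et al. (2016). First-order indices were estimated with kernels by Browne et al. (2017) and Maume-Deschamps and Niang (2018), and with one forest per input by Elie-Dit-Cosaque and Maume-Deschamps (2024).

Wang, Maume-Deschamps and Prieur, cited below as [WMP], obtain the indices of all orders from a single forest. They combine pinball loss splits, the projection algorithm of Bénard et al. (2022), and out-of-bag (OOB) evaluation. Their main result, Theorem 4.2, is convergence in probability for a bounded output. It provides neither a rate nor a limit law.

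The limit theorems we know of do not cover this estimator. Williamson et al. (2023) treat general risk-based importance measures, under a Donsker condition or with cross-fitting. The closest work on the pinball loss is Nakamura and Shiraishi (2025). They require honest trees, a vanishing subsampling fraction and a separate evaluation sample. Gan et al. (2022) and Chen et al. (2022) avoid sample splitting by using large ensembles of learners fitted on small subsamples. Bayle et al. (2020) and Austern and Zhou (2020) prove central limit theorems for cross-validation under stability conditions, and Soloff et al. (2024) show that bagging stabilises any bounded learner.

Two obstacles prevent a direct combination of these last results. First, changing one observation rebuilds a fixed proportion of the $B$ trees. The resulting Monte Carlo term $B^{-1/2}$ in the stability bound exceeds $n^{-1/2}$ unless there are more trees than observations. Secondly, a forest quantile is the inverse of a step function, so it is discontinuous in the tree outputs.

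This paper removes both obstacles. Proposition 2.2 is a variance inequality for OOB averages that holds for every $B$. It involves the law of a tree and not its realisation. Lemma 3.5 handles the inversion by a Fourier argument. We deduce the expansion
$$\hat S_U^\alpha-S_U^\alpha=\text{i.i.d. average}-\text{normalised excess risk}+o_P(n^{-1/2})$$
for the estimator of [WMP], with the minimal leaf size they assume (Theorem 4.1). The bias has a known sign, so one-sided inference is valid at every order (Corollary 4.2). For first-order indices, a cap on the leaf size makes the bias negligible (Theorem 4.3). We do not claim that it is negligible at higher orders.

Section 2 sets the notation and proves the variance inequality. Section 3 applies it to projected forests. Section 4 contains the results on QOSA indices, and Section 5 gives examples and a counterexample. Two proofs are deferred to Appendix A.

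## 2 General framework and tools

### 2.1 QOSA indices

Let $Z^i=(X^i,Y^i)$, $1\le i\le n$, be independent copies of $Z=(X,Y)\in\mathbb R^p\times\mathbb R$, with $Y$ integrable and not constant. Fix $\alpha\in(0,1)$ and a set $U\subseteq\{1,\dots,p\}$ of size $d\ge1$. For $x\in\mathbb R^d$ put
$$F(t|x)=\mathbb P(Y\le t\mid X_U=x),\qquad q(x)=\inf\{t:F(t|x)\ge\alpha\}.$$
All $\alpha$-quantiles are defined in this way, and that of $Y$ is denoted by $q_0$. The pinball loss $\psi(y,\theta)=(y-\theta)(\alpha-\mathbb I_{\{y\le\theta\}})$ satisfies
$$\psi(y,\theta)-\psi(y,\theta')=\int_{\theta'}^{\theta}(\mathbb I_{\{y\le t\}}-\alpha)\,dt, \tag{2.1}$$
so it is 1-Lipschitz in $\theta$. The risk $R(g)=\mathbb E\,\psi(Y,g(X_U))$ is minimised by $q$. The QOSA index is
$$S=S_U^\alpha=1-O/P,\qquad O=R(q),\qquad P=R(q_0)>0.$$

We write $\|V\|_{2,1}=\int_0^\infty\mathbb P(|V|>t)^{1/2}dt$. By Minkowski's inequality, $(\mathbb EV^2)^{1/2}\le\|V\|_{2,1}$. This quantity is finite as soon as $V$ has a moment of some order greater than 2.

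### 2.2 Random forests and out-of-bag samples

A tree $T$ is a measurable function of a subsample $(Z^i)_{i\in I}$ and of an independent seed $\Theta$. The set $I$ is uniform among the subsets of $\{1,\dots,n\}$ of size $s$, where $1\le s\le n-2$. We take the construction to be symmetric in the subsample. This is no restriction, since $\Theta$ may contain a random ordering.

A forest consists of $B\ge1$ trees $T_b$, built from i.i.d. pairs $(I_b,\Theta_b)$ independent of the data. Let
$$\Lambda_i=\{b:i\notin I_b\},\qquad \mathcal O=\{i:\Lambda_i\ne\emptyset\},\qquad n_o=|\mathcal O|.$$
The set $\mathcal O$ is independent of the data, and $n-s\le n_o\le n$.

### 2.3 A variance inequality for out-of-bag averages

Fix the data. Let $\nu$ be the law of a tree whose subsample is uniform among the subsets of $\{2,\dots,n\}$ of size $s$. For $j\ge2$, let $\nu_j^+$ and $\nu_j^-$ be this law conditioned on $j\in I$ and on $j\notin I$. We write $\nu G$ for $\int G\,d\nu$, and set
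$$\lambda=\frac{s}{n-1},\qquad \Gamma=\frac{n-1}{(n-2)\lambda(1-\lambda)}.$$
The next lemma is the inequality behind the stability theorem of Soloff et al. (2024).

**Lemma 2.1.** *For every complex function $G\in L^2(\nu)$,*
$$\sum_{j=2}^n|\nu_j^+G-\nu_j^-G|^2\le\Gamma\operatorname{Var}_\nu G,\qquad \sum_{j=2}^n|\nu_j^\pm G-\nu G|^2\le\Gamma\operatorname{Var}_\nu G.$$

*Proof.* The covariance matrix of the indicators $\mathbb I_{\{j\in I\}}$ has largest eigenvalue $\lambda(1-\lambda)\frac{n-1}{n-2}$. By Cauchy–Schwarz, $\sum_j|\operatorname{Cov}(G,\mathbb I_{\{j\in I\}})|^2$ is at most this eigenvalue times $\operatorname{Var}_\nu G$. The $j$-th covariance equals $\lambda(1-\lambda)(\nu_j^+G-\nu_j^-G)$, which gives the first bound. The second follows because $\nu=\lambda\nu_j^++(1-\lambda)\nu_j^-$. □

For a function $g$ of $m$ trees and $0\le m_0\le m$, define
$$\Delta_{m_0}(g)^2=\sum_{j=2}^n\int\Big|\int g\,d(\nu_j^+)^{\otimes(m-m_0)}-\int g\,d(\nu_j^-)^{\otimes(m-m_0)}\Big|^2d(\nu_j^-)^{\otimes m_0}.$$
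The inner integrals act on the last $m-m_0$ trees, and the outer one on the first $m_0$. The map $\Delta_{m_0}$ is a seminorm that vanishes on constants, and $\Delta_{m_0}(g)\le\sqrt n$ if $0\le g\le1$.

**Proposition 2.2.** *For each $m\ge1$, let $\ell_m(z;T_1,\dots,T_m)$ be a real measurable function, symmetric in the trees. For $i\in\mathcal O$, put*
$$h_i=\ell_{|\Lambda_i|}\big(Z^i;(T_b)_{b\in\Lambda_i}\big)-\int\ell_{|\Lambda_i|}\big(z;(T_b)_{b\in\Lambda_i}\big)\,d\mathbb P_Z(z).$$
*Then, for every $B\ge1$ and whenever the right-hand side is finite,*
$$\mathbb E\Big(\sum_{i\in\mathcal O}h_i\Big)^2\le n\sup_m\mathbb E\int\ell_m(Z^1;\cdot)^2\,d\nu^{\otimes m}+n\sup_{m_0\le m}\mathbb E\,\Delta_{m_0}\big(\ell_m(Z^1;\cdot)\big)^2.$$

*Proof.* Set the loss and $h_i$ to zero when $i\notin\mathcal O$. By exchangeability, the left side equals $n\mathbb Eh_1^2+n(n-1)\mathbb Eh_1h_2$. The first term is bounded by the first term on the right.

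Call a tree *common* if $b\in\Lambda_1\cap\Lambda_2$, *private to 1* if $b\in\Lambda_1\setminus\Lambda_2$, and *private to 2* if $b\in\Lambda_2\setminus\Lambda_1$. Let $\mathcal G$ be generated by $\Lambda_1,\Lambda_2,Z^3,\dots,Z^n$ and the pairs $(I_b,\Theta_b)$ of the common trees. Then $\mathcal G$, $Z^1$ and $Z^2$ are independent. On square integrable functions of $(\mathcal G,Z^1,Z^2)$, let $Q_i$ subtract the integral with respect to $Z^i$. The operators $Q_1,Q_2$ are commuting orthogonal projections.

For $i=1,2$, let $L_i$ be the conditional expectation of $\ell_{|\Lambda_i|}(Z^i;(T_b)_{b\in\Lambda_i})$ given $(\mathcal G,Z^1,Z^2)$. The trees of $\Lambda_i$ do not use $Z^i$, so the conditional expectation of $h_i$ is $Q_iL_i$. Moreover, $h_1$ and $h_2$ are conditionally independent, because their remaining randomness comes from disjoint sets of private trees. Hence
$$\mathbb Eh_1h_2=\mathbb E[(Q_1L_1)(Q_2L_2)]=\mathbb E[(Q_1Q_2L_1)(Q_1Q_2L_2)]\le\mathbb E(Q_1Q_2L_1)^2,$$
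by Cauchy–Schwarz and symmetry.

In $L_1$, the trees private to 1 are integrated under $\nu_2^+$. Let $L_1^-$ be the same integral under $\nu_2^-$. It does not depend on $Z^2$, so $\mathbb E(Q_1Q_2L_1)^2\le\mathbb E(L_1-L_1^-)^2$.

The common trees have law $\nu_2^-$. Given $|\Lambda_1|=m$ and $|\Lambda_1\cap\Lambda_2|=m_0$, the mean of $(L_1-L_1^-)^2$ is therefore the mean of the term $j=2$ in $\Delta_{m_0}(\ell_m(Z^1;\cdot))^2$. The $n-1$ terms of this sum have the same mean, since $Z^2,\dots,Z^n$ are exchangeable. This proves the result. □

The double centring in this proof is classical for leave-one-out errors (Rogers and Wagner, 1978; Bayle et al., 2020). The additional step is to integrate out the private trees first, which removes the dependence on $B$.

## 3 Projected random forests

### 3.1 Estimation of conditional distribution functions

A tree now partitions $\mathbb R^p$ recursively by splits parallel to the axes. We keep the construction properties of [WMP].

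- **(P1)** $s/n\to\kappa\in(0,1)$.
- **(P2)** Each child of a split node receives at least a fraction $\gamma\in(0,1/2)$ of the subsample points of that node.
- **(P3)** Given the subsample and the previous levels, each split uses any given variable with probability at least $\pi/p$, where $\pi>0$.

The splits are otherwise arbitrary. They may optimise the pinball loss on the very responses that are used in the leaves.

The projected leaf $A_T(x)$ of $x\in\mathbb R^d$ is computed as follows (Bénard et al., 2022; Algorithm 1 in [WMP]). Start with the box $\mathbb R^d$ and descend the tree level by level, in a fixed order. At a split on a variable outside $U$, follow both children. At a split on a variable of $U$, follow the side of $x$ and intersect the box with that side. Stop just before the box would contain fewer than $k_n$ of the points $(X_U^i)_{i\in I}$.

When $d=1$, we also allow an optional *trimming* step: while the leaf has at least $2k_n$ points, cut it at its median and keep the side of $x$. We use this only when $X_U$ has no atoms.

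In all cases $A_T(x)$ is a box containing $x$ and at least $k_n$ subsample points. We shall also need the following covering property.

**(C)** Every collection of projected leaves of a tree has a subcollection with the same union that covers no point more than twice.

Indeed, without trimming, two query points visit the same boxes until a split separates them, so any two leaves are nested or disjoint. With trimming, the leaves form a finite family of intervals, and a minimal subcover works.

**Assumption 1.** Every node with at least $K_n$ subsample points is split. Moreover $k_n\le K_n=o(n)$, and $\eta:=(\ln n)/k_n\to0$.

The first part expresses that the depth of the trees tends to infinity, which is also used in Lemma A.1 of [WMP].

**Assumption 2.** For almost every $x$, $F(t|x)>\alpha$ for all $t>q(x)$.

The next assumption implies Assumption 2. It is needed only for the fluctuations of the estimator of [WMP].

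**Assumption 3.** There are $L\ge1$, $\tau\in(0,1]$ and $0<4\varepsilon<\min(\alpha,1-\alpha)$ with the following properties.

1. $X_U$ has a density on $[0,1]^d$, with values in $[1/L,L]$.
2. $\sup_t|F(t|x)-F(t|x')|\le L|x-x'|^\tau$ for $x,x'\in[0,1]^d$.
3. $F(\cdot|x)$ has a density $f(\cdot|x)$, and $f(t|x)\ge1/L$ whenever $|F(t|x)-\alpha|\le4\varepsilon$.

From now on, (P1–3) and Assumption 1 are in force, $n$ is large enough, and $B=B_n\ge1$ is any sequence. The constants $c,C>0$ never depend on $n$ or $B$.

Let $N(A)$ be the number of subsample points in a set $A$. Call a tree *typical* if every box $A\subseteq\mathbb R^{p+1}$, bounded or not, satisfies
$$|N(A)-s\mathbb P(Z\in A)|\le C_0\big(\sqrt{s\mathbb P(Z\in A)\ln n}+\ln n\big). \tag{3.1}$$
Boxes form a Vapnik–Chervonenkis class. By the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), a tree is atypical with probability at most $n^{-5}$ if $C_0=C_0(p)$ is large enough. After enlarging $C_0$, this also holds conditionally on any one point of the subsample: apply the inequalities to the other $s-1$ points.

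Let $F_T(\cdot|x)$ be the empirical distribution function of the subsample responses in $A_T(x)$, and let $q_T(x)$ be its $\alpha$-quantile. With $X$ independent of $T$, put
$$v_n=\mathbb E\sup_t|F_T(t|X_U)-F(t|X_U)|^2.$$
The two following lemmas are proved in Appendix A.

**Lemma 3.1.**

*(a) For every $t$, $\mathbb E|F_T(t|X_U)-F(t|X_U)|\to0$.*

*(b) For $a\in(0,1]$ and $t\ge0$, the probability that $F_T(\cdot|X_U)$ gives mass at least $a$ to $\{y:|y|>t\}$ is at most $(5/a)\,\mathbb P(|Y|>t)$.*

*(c) Under Assumption 3, $v_n\le C(\eta+(K_n/n)^c)$. If in addition $d=1$ and all projected leaves have at most $k_n'$ points, then $v_n\le C(\eta+(k_n'/n)^{2\tau})$.*

**Lemma 3.2.** *Under Assumption 3, there is a compact interval $J$ with the following property. Let $x\in[0,1]^d$. Let $G$ be either $F(\cdot|x)$, or a mixture of functions $F_T(\cdot|x)$ in which atypical trees have total weight at most $1/n$. Then the $\alpha$-quantile of $G$ lies in $J$, and*
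$$\operatorname{Leb}\{t\in J:|G(t)-\alpha|\le r\}\le Cr\qquad\text{for all }r\ge\eta. \tag{3.2}$$
*For $G=F(\cdot|x)$, this holds for all $r\ge0$.*

### 3.2 Out-of-bag estimation of the pinball risk

For $i\in\mathcal O$, let $\hat F_i=|\Lambda_i|^{-1}\sum_{b\in\Lambda_i}F_{T_b}$. We consider two OOB predictors:
$$\hat q_i(x)=\inf\{t:\hat F_i(t|x)\ge\alpha\},\qquad \bar q_i(x)=\frac1{|\Lambda_i|}\sum_{b\in\Lambda_i}q_{T_b}(x).$$
The first follows Meinshausen (2006) and is the one used in [WMP]. The second averages leaf quantiles, an aggregation also considered by Elie-Dit-Cosaque and Maume-Deschamps (2024). Define the OOB risk and the mean excess risk by
$$\hat O=\frac1{n_o}\sum_{i\in\mathcal O}\psi(Y^i,\hat q_i(X_U^i)),\qquad \hat E=\frac1{n_o}\sum_{i\in\mathcal O}\big(R(\hat q_i)-O\big)\ge0.$$
The remainder $\hat r$ is defined by
$$\hat O=\frac1{n_o}\sum_{i\in\mathcal O}\psi(Y^i,q(X_U^i))+\hat E+\hat r. \tag{3.3}$$
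Define $\bar O,\bar E,\bar r$ in the same way from the $\bar q_i$.

**Corollary 3.3.** *Suppose Assumption 2 holds. Let $V$ be either $(q_T-q)(X_U)$ or $(\hat q_1-q)(X_U^1)\mathbb I_{\{1\in\mathcal O\}}$. Then $\mathbb E|V|\to0$. If $\mathbb EY^2<\infty$, then $\mathbb EV^2\to0$. If $\|Y\|_{2,1}<\infty$, then $\|V\|_{2,1}\to0$. The first two conclusions also hold with $\bar q_1$ in place of $\hat q_1$.*

*Proof.* Given $\delta>0$, choose measurably rationals $t_-(x)<q(x)<t_+(x)$ within $\delta$ of $q(x)$. Then $F(t_-(x)|x)<\alpha<F(t_+(x)|x)$ for almost every $x$. Lemma 3.1(a) extends to $\hat F_1$ by Jensen's inequality, and $t_\pm$ take countably many values. The same strict inequalities therefore hold for the estimated distribution functions with probability tending to one. Thus $V\to0$ in probability.

Let $a=\min(\alpha,1-\alpha)$. A law whose $\alpha$-quantile has modulus greater than $t$ gives mass at least $a$ to $\{|y|>t\}$. If this law is $\hat F_1(\cdot|X_U^1)$, a fraction at least $a/2$ of its trees give this set mass at least $a/2$. Lemma 3.1(b) and Markov's inequality, the latter also applied to $F(\cdot|X_U)$, yield
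$$\mathbb P(|V|>t)\le C\,\mathbb P(|Y|>t/2).$$
We conclude by dominated convergence, and by Jensen's inequality for $\bar q_1$. □

We first treat the averaged predictor. The next bound is non-asymptotic and uses no property of the trees.

**Theorem 3.4.** *For all $B\ge1$ and $1\le s\le n-2$,*
$$\mathbb E\,\bar r^{\,2}\le\frac{(1+4\Gamma)\,n}{(n-s)^2}\,\big\|(q_T-q)(X_U)\big\|_{2,1}^2.$$

*Proof.* For a point $z$ with response $y$ and $U$-coordinates $x$, take
$$\ell_m(z;T_1,\dots,T_m)=\psi\Big(y,\frac1m\sum_{b\le m}q_{T_b}(x)\Big)-\psi(y,q(x)).$$
Then $n_o\bar r=\sum_{i\in\mathcal O}h_i$. Put $V=(q_T-q)(X_U^1)$, with $T$ drawn from $\nu$. By Jensen's inequality, the first supremum in Proposition 2.2 is at most $\mathbb EV^2\le\|V\|_{2,1}^2$.

The function $\ell_m(Z^1;\cdot)$ depends on each tree only through the real number $V$, and is $1/m$-Lipschitz in it. For each of the last $m-m_0$ trees, couple the laws of $V$ under $\nu_j^+$ and $\nu_j^-$ by their quantile functions. The difference of the inner integrals in $\Delta_{m_0}$ then has modulus at most
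$$\int|\nu_j^+(V\le t)-\nu_j^-(V\le t)|\,dt.$$
Minkowski's inequality and Lemma 2.1 give
$$\big(\mathbb E\,\Delta_{m_0}(\ell_m(Z^1;\cdot))^2\big)^{1/2}\le\int\big(\Gamma\,\mathbb E\operatorname{Var}_\nu\mathbb I_{\{V\le t\}}\big)^{1/2}dt\le2\sqrt\Gamma\,\|V\|_{2,1},$$
since the expected variance is at most $\mathbb P(|V|\ge|t|)$. It remains to use $n_o\ge n-s$. □

In particular, $\bar r=O_P(n^{-1/2})$ for bounded $Y$, even with leaves of fixed size.

The predictor $\hat q_i$ thresholds an average of trees at the level $\alpha$, which is not a Lipschitz operation. Let $\varphi$ equal 1 on $(-\infty,\alpha-\eta]$, vanish on $[\alpha,\infty)$, and be affine in between. The next lemma replaces its Lipschitz constant $1/\eta$ by the inverse distance to the threshold, up to a logarithm.

**Lemma 3.5.** *Fix the data. Let $G$ be a function of a tree with values in $[0,1]$, and put $\mu=\nu G$, $v=\operatorname{Var}_\nu G$ and $\bar G=m^{-1}\sum_{b\le m}G(T_b)$. If $r=|\mu-\alpha|\ge2\eta$, then*
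$$\Delta_{m_0}(\varphi(\bar G))\le C\,(\ln n)\,\sqrt v/r,$$
*where $C$ does not depend on $m$, $m_0$, $G$ or the data.*

*Proof. Step 1.* For $\omega\in\mathbb R$, let $e_\omega(u)=(u-\mu)e^{\mathrm i\omega u}$. We claim that, uniformly in $\omega$,
$$\Delta_{m_0}(e_\omega(\bar G))\le C\sqrt v. \tag{3.4}$$
We may assume that $m_1=m-m_0\ge1$. Put
$$\zeta=e^{\mathrm i\omega G/m},\qquad\rho=\nu\zeta,\qquad w=\nu((G-\mu)\zeta),\qquad D=\frac1m\sum_{b\le m_0}(G(T_b)-\mu).$$
Fix a sign, and define $\rho_j,w_j$ like $\rho,w$ with $\nu_j^\pm$ in place of $\nu$. Up to a factor of modulus one that does not depend on the sign, the corresponding inner integral in $\Delta_{m_0}$ is
$$D\rho_j^{m_1}+\frac{m_1}m\,w_j\rho_j^{m_1-1}.$$
Its distance to the same expression with $\rho,w$ is at most
$$|D|\,a_{j,m_1}+|w_j-w|+|w|\,a_{j,m_1-1},\qquad\text{where }a_{j,l}=|\rho_j^l-\rho^l|\le2. \tag{3.5}$$

Let $M=\min(m,(1-|\rho|)^{-1})$. As $|\rho_j|\le1$, for $l\le m$ we have $a_{j,l}\le|\rho_j-\rho|\sum_{u<l}|\rho|^u\le M|\rho_j-\rho|$. Since $\operatorname{Var}_\nu\zeta=1-|\rho|^2$, Lemma 2.1 gives
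$$\sum_ja_{j,l}^2\le\Gamma M^2(1-|\rho|^2)\le2\Gamma M.$$
We now square each term of (3.5), integrate it under $(\nu_j^-)^{\otimes m_0}$, and sum over $j$.

- The integral of $D^2$ is at most $v/((1-\lambda)m)+(\nu_j^-G-\mu)^2$. The first term thus contributes at most $2\Gamma v/(1-\lambda)+4\Gamma v$.
- The second term contributes at most $\Gamma v$, by Lemma 2.1.
- By Cauchy–Schwarz, $|w|^2\le v(1-|\rho|^2)$. The third term thus contributes at most $4\Gamma v$.

These bounds hold for both signs, and $\Gamma$ and $(1-\lambda)^{-1}$ are bounded by (P1). This proves (3.4).

*Step 2.* On $[0,1]$, let $\tilde\varphi=\varphi$ if $\mu>\alpha$, and $\tilde\varphi=1-\varphi$ otherwise. Extend it continuously, so that it is affine on $[-1,0]$ and $[1,2]$ and vanishes outside $[-1,2]$. It vanishes within distance $r/2$ of $\mu$. Hence $\chi(u)=\tilde\varphi(u)/(u-\mu)$ satisfies $|\chi|\le2/r$ and
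$$|\chi'(u)|\le\frac2r|\tilde\varphi'(u)|+\frac{\mathbb I_{\{|u-\mu|\ge r/2\}}}{(u-\mu)^2}.$$
It follows that $\|\chi\|_{L^1}+\|\chi'\|_{L^1}\le C/r$ and $\|\chi'\|_{L^2}\le C/(r\sqrt\eta)$.

Let $\mathcal F\chi$ be the Fourier transform of $\chi$. Split its integral at $|\omega|=1$ and $|\omega|=1/\eta$, and use Cauchy–Schwarz and Plancherel's identity on the last part:
$$\int|\mathcal F\chi|\le2\|\chi\|_{L^1}+2\ln(1/\eta)\|\chi'\|_{L^1}+C\sqrt\eta\,\|\chi'\|_{L^2}\le C(\ln n)/r.$$
By Fourier inversion, $\tilde\varphi=(2\pi)^{-1}\int\mathcal F\chi(\omega)\,e_\omega\,d\omega$. Since $\Delta_{m_0}(\varphi(\bar G))=\Delta_{m_0}(\tilde\varphi(\bar G))$, the lemma follows from (3.4) and Minkowski's inequality. □

**Theorem 3.6.** *Under Assumption 3, for every sequence $B_n\ge1$,*
$$\hat r=O_P\Big(\frac{\ln n}{k_n}+(\ln n)^2\sqrt{\frac{v_n}n}\Big).$$

*Proof.* Let $\Omega_n$ be the event that, for all $i\in\mathcal O$, atypical trees make up a fraction at most $1/n$ of $\Lambda_i$. Markov's inequality, applied given the sets $I_b$, and a union bound give $\mathbb P(\Omega_n)\ge1-n^{-3}$. Take
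$$\ell_m(z;T_1,\dots,T_m)=\int_J\Big[\varphi\Big(\frac1m\sum_{b\le m}F_{T_b}(t|x)\Big)-\mathbb I_{\{F(t|x)<\alpha\}}\Big](\mathbb I_{\{y\le t\}}-\alpha)\,dt.$$
Note that $t<\hat q_i(x)$ if and only if $\hat F_i(t|x)<\alpha$. On $\Omega_n$, (2.1) and Lemma 3.2 show that this function, evaluated at the trees of $\Lambda_i$, is within $C\eta$ of $\psi(y,\hat q_i(x))-\psi(y,q(x))$, for all $i$, $x$ and $y$. Thus
$$\Big|\hat r-\frac1{n_o}\sum_{i\in\mathcal O}h_i\Big|\le C\eta\qquad\text{on }\Omega_n. \tag{3.6}$$

We bound the two terms of Proposition 2.2. Let $\delta=\sup_t|m^{-1}\sum_bF_{T_b}(t|x)-F(t|x)|$. The bracket in $\ell_m$ vanishes unless $|F(t|x)-\alpha|\le\eta+\delta$. By (3.2), $|\ell_m|\le C(\eta+\delta)$. By Jensen's inequality, the first supremum is at most $C(\eta^2+v_n)$.

For the second supremum, put
$$\mu(t)=\int F_T(t|X_U^1)\,d\nu(T),\qquad \bar v=\int\sup_t|F_T(t|X_U^1)-F(t|X_U^1)|^2\,d\nu(T).$$
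Then $\mathbb E\bar v=v_n$, and $\operatorname{Var}_\nu F_T(t|X_U^1)\le\bar v$ for every $t$. With probability at least $1-n^{-4}$, the law $\nu$ gives weight at most $1/n$ to atypical trees, so that $\mu(\cdot)$ satisfies (3.2).

On this event, apply Minkowski's inequality in $t$. Use the trivial bound $\sqrt n$ where $|\mu(t)-\alpha|<2\eta$, and Lemma 3.5 elsewhere:
$$\Delta_{m_0}(\ell_m(Z^1;\cdot))\le C\eta\sqrt n+C(\ln n)\sqrt{\bar v}\int_J\frac{\mathbb I_{\{|\mu(t)-\alpha|\ge2\eta\}}}{|\mu(t)-\alpha|}\,dt.$$
By (3.2), each dyadic range of $|\mu(t)-\alpha|$ contributes at most $C$ to the integral, which is therefore at most $C\ln n$. Outside this event, the left side is at most $C\sqrt n$. Proposition 2.2 now gives
$$\mathbb E\Big(\sum_{i\in\mathcal O}h_i\Big)^2\le C\big(n^2\eta^2+nv_n(\ln n)^4\big).$$
Together with (3.6), this proves the theorem. □

## 4 QOSA index estimation

Let $\hat q_0$ be the empirical $\alpha$-quantile of $(Y^i)_{i\in\mathcal O}$, and put
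$$\hat P=\frac1{n_o}\sum_{i\in\mathcal O}\psi(Y^i,\hat q_0),\qquad \hat S=1-\frac{\hat O}{\hat P},\qquad \bar S=1-\frac{\bar O}{\hat P}.$$
The estimator of [WMP] is defined when every observation is out of bag at least once, and it then equals $\hat S$. Set
$$\Phi(Z)=\frac{(1-S)\,\psi(Y,q_0)-\psi(Y,q(X_U))}{P},\qquad\sigma^2=\mathbb E\,\Phi(Z)^2.$$
The centred variable $\Phi(Z)$ is the influence function of the oracle estimator that knows $q$ and $q_0$.

**Theorem 4.1.** *Assume (P1–3) and Assumptions 1 and 2, and let $B_n\ge1$ be arbitrary.*

*(i) Both $\hat S$ and $\bar S$ converge to $S$ in probability, and both $\hat E$ and $\bar E$ converge to 0 in probability.*

*(ii) Suppose that Assumption 3 holds, $\mathbb EY^2<\infty$ and $k_n/(\sqrt n\ln n)\to\infty$. Suppose also that $K_n\le n^{1-c}$ for some $c>0$, or more generally that $v_n(\ln n)^4\to0$. Then*
$$\hat S-S=\frac1{n_o}\sum_{i\in\mathcal O}\Phi(Z^i)-\frac{\hat E}P+o_P(n^{-1/2}). \tag{4.1}$$
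*In particular, $\sqrt{n_o}\,(\hat S-S+\hat E/P)$ converges in law to $\mathcal N(0,\sigma^2)$.*

*(iii) Suppose instead only that $\|Y\|_{2,1}<\infty$ and $\mathbb P(Y\le t)>\alpha$ for all $t>q_0$. Then the conclusions of (ii) hold for $\bar S$ and $\bar E$.*

Part (i) recovers Theorem 4.2 of [WMP] for integrable outputs. The leaf size in their Assumption 2, namely $k_n\ge C\sqrt n(\ln n)^\beta$ with $\beta>1$, meets the condition in (ii). Part (iii) only needs leaves of more than logarithmic size.

*Proof.* (i) Since $\psi$ is Lipschitz, Corollary 3.3 shows that $\hat E$ and $\hat O-n_o^{-1}\sum_{i\in\mathcal O}\psi(Y^i,q(X_U^i))$ tend to zero in mean. The same holds for $\bar E$ and $\bar O$. Given $\mathcal O$, the observations indexed by $\mathcal O$ are i.i.d., so both OOB risks converge to $O$.

Let $F_Y$ be the distribution function of $Y$, and $F_o$ its empirical version on $\mathcal O$. By (2.1),
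$$|\hat P-P|\le\Big|\frac1{n_o}\sum_{i\in\mathcal O}\psi(Y^i,0)-R(0)\Big|+\int|F_o-F_Y|\,dt.$$
Both terms tend to zero in mean because $Y$ is integrable. This proves (i).

(ii) and (iii). In case (ii), Theorem 3.6 and Lemma 3.1(c) give $\hat r=o_P(n^{-1/2})$. In case (iii), Theorem 3.4 and Corollary 3.3 give $\bar r=o_P(n^{-1/2})$. The rest of the proof is the same in both cases.

We have $F_Y(t)>\alpha$ for $t>q_0$. In case (ii), this follows from (A.4) below, applied to the box $[0,1]^d$. Hence $\hat q_0\to q_0$ in probability. From (2.1) and $R(q_0)\le R(\hat q_0)$,
$$0\le\frac1{n_o}\sum_{i\in\mathcal O}\psi(Y^i,q_0)-\hat P\le|\hat q_0-q_0|\,\sup_t|F_o(t)-F_Y(t)|=o_P(n^{-1/2}).$$
Now write
$$\hat S-S+\frac{\hat E}P=\frac{(O+\hat E)(\hat P-P)/P-(\hat O-\hat E-O)}{\hat P}.$$
The variables $\psi(Y,q_0)$ and $\psi(Y,q(X_U))$ are square integrable, since $\mathbb P(|q(X_U)|>t)\le C\,\mathbb P(|Y|>t)$. Insert (3.3) and the expansion of $\hat P$. As $\hat E\to0$ and $\hat P\to P$, we obtain (4.1). The central limit theorem, applied given $\mathcal O$, gives the limit law. □

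The expansions for finitely many pairs $(U,\alpha)$, computed from one forest, hold simultaneously. The limit law is therefore jointly Gaussian.

We turn to inference. Define
$$\hat\sigma^2=\frac1{n_o\hat P^2}\sum_{i\in\mathcal O}\Big((1-\hat S)\psi(Y^i,\hat q_0)-\psi(Y^i,\hat q_i(X_U^i))\Big)^2,$$
and let $z_u$ be the standard normal quantile of order $u$. Bounding an importance measure from below by means of an imperfect predictor is the idea of the floodgate method of Zhang and Janson (2020). Here no sample has to be set aside.

**Corollary 4.2.** *In the setting of Theorem 4.1(ii), $\hat\sigma\to\sigma$ in probability, and the following hold.*

*(a) If $\sigma>0$, then for every $\delta\in(0,1)$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(S\ge\hat S-z_{1-\delta}\,\hat\sigma/\sqrt{n_o}\big)\ge1-\delta.$$

*(b) If $S=0$, then $\max(\hat S,0)=o_P(n^{-1/2})$.*

*(c) $\sqrt{n_o}(\hat S-S)$ converges in law to $\mathcal N(0,\sigma^2)$ if and only if $\hat E=o_P(n^{-1/2})$.*

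*The same statements hold for the averaged estimator in the setting of Theorem 4.1(iii).*

*Proof.* By Corollary 3.3, $n_o^{-1}\sum_{i\in\mathcal O}(\hat q_i-q)^2(X_U^i)\to0$ in mean. The estimators $\hat S$, $\hat P$ and $\hat q_0$ are consistent and $\psi$ is Lipschitz. Hence $\hat\sigma$ differs by $o_P(1)$ from the empirical $L^2$ norm of $\Phi$, which tends to $\sigma$.

Part (a) follows from (4.1) and $\hat E\ge0$. If $S=0$, Assumption 2 forces $q(X_U)=q_0$ almost surely. Then $\Phi=0$, which gives (b).

In (c), sufficiency is clear. Conversely, let $W_n=\sqrt{n_o}(\hat S-S+\hat E/P)$ and $b_n=\sqrt{n_o}\hat E/P\ge0$. If $W_n-b_n$ has the same limit law as $W_n$, the nonnegative variable $\arctan W_n-\arctan(W_n-b_n)$ tends to zero in mean. Since $W_n$ is tight, $b_n\to0$ in probability. □

**Theorem 4.3 (first-order indices).** *Let $|U|=1$. Assume (P1–3), Assumption 1, Assumption 3 with $\tau>1/2$, and $\mathbb EY^2<\infty$. Suppose that the projected leaves contain between $k_n$ and $k_n'$ points, where*
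$$\frac{k_n}{\sqrt n\ln n}\to\infty,\qquad k_n'=o\big(n^{1-1/(4\tau)}\big).$$
*Then, for every input dimension $p$ and every sequence $B_n\ge1$,*
$$\sqrt{n_o}\,(\hat S-S)\longrightarrow\mathcal N(0,\sigma^2)\quad\text{in law}.$$
*If $\sigma>0$, the interval $\hat S\pm z_{1-\delta/2}\,\hat\sigma/\sqrt{n_o}$ has asymptotic coverage $1-\delta$.*

The upper bound on the leaf size does not follow from (P1–3). With trimming and $k_n=\lceil\sqrt n(\ln n)^2\rceil$, both size conditions hold for all $\tau>1/2$ at once.

*Proof.* Lemma 3.1(c) gives $v_n=o(n^{-1/2})$, so Theorem 4.1(ii) applies. Let $\delta_i(x)=\sup_t|\hat F_i(t|x)-F(t|x)|$. For $t$ between $q(x)$ and $\hat q_i(x)$, the values $F(t|x)$ and $\hat F_i(t|x)$ lie on opposite sides of $\alpha$, so $|F(t|x)-\alpha|\le\delta_i(x)$. On the event $\Omega_n$ from the proof of Theorem 3.6, both quantiles lie in $J$, and (3.2) gives
$$R(\hat q_i)-O=\int\!\!\int_{q(x)}^{\hat q_i(x)}(F(t|x)-\alpha)\,dt\,d\mathbb P_{X_U}(x)\le C\int\delta_i^2\,d\mathbb P_{X_U}.$$
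Given the sets $I_b$, the last integral has mean at most $v_n$. Hence $\hat E=O_P(v_n)=o_P(n^{-1/2})$, and Corollary 4.2 concludes. □

## 5 Examples and a counterexample

### 5.1 Models covered by the results

In Example 1 of [WMP], $Y=X_1+X_2$ with independent uniform inputs. Assumption 3 holds with $\tau=1$ for both first-order indices, so Theorem 4.3 applies to them.

Assumption 3 also holds with $\tau=1$, for every $U$, in the model $Y=m(X)+\xi$. Here $X$ is uniform on the cube, $m$ is Lipschitz, and $\xi$ is an independent noise with a bounded, continuous and positive density.

Examples 2 to 4 of [WMP] have exponential or correlated Gaussian inputs and an unbounded output, so they fall outside their consistency theorem. They satisfy the hypotheses of Theorem 4.1(i) and (iii) for every $U$.

### 5.2 The lower bound on the conditional density

We show that (P1–3) and Assumptions 1 to 5 of [WMP] do not imply (4.1). The mechanism is the known instability of leave-one-out errors for majority votes (Devroye et al., 1996, Chapter 24).

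Take $p=1$, $U=\{1\}$, $\alpha=1/2$, and $X$ uniform on $[0,1]$. Let $Y$ be independent of $X$, bounded and symmetric. Choose its density continuous and positive in the interior of its support interval except at 0, with
$$\mathbb P(0<Y\le t)=\exp(-t^{-20})\quad\text{for small }t>0.$$
Then $S=0$.

Let $M$ be a power of two with $M\asymp(\ln n)^{1/5}$, and take $B=n^3$, $k_n=\lceil s/(2M)\rceil$ and $K_n=\lceil3s/(2M)\rceil$. Split a node of $[0,1]$ if and only if it has at least $K_n$ points. Cut it at its midpoint if this respects (P2), and at its median otherwise. There is no trimming.

By (A.1), $v_n=O(\eta)$. So every hypothesis of Theorem 4.1(ii) holds, except the lower bound in Assumption 3(3).

**Proposition 5.1.** *In this model, $\sqrt n\,\hat S\to+\infty$ in probability, so (4.1) fails. In contrast, $\max(\bar S,0)=o_P(n^{-1/2})$.*

*Proof.* The claim on $\bar S$ is Corollary 4.2(b). All the statements below hold with probability tending to one.

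By Hoeffding's inequality, $|\Lambda_i|\ge cn^3$ for all $i$, and the leaves of every tree are the $M$ dyadic intervals $A$ of length $1/M$. Each of them contains $n_A\asymp n/M$ points of the full sample. Let $G_A$ be the empirical distribution function of their responses.

Fix the data and $i$ with $X^i\in A$. For $b\in\Lambda_i$, the empirical distribution function of the responses of $I_b$ in $A$, given that there is at least one, has as its mean the leave-one-out version of $G_A$. Hoeffding's inequality and a union bound give $\sup_t|\hat F_i(t|X^i)-G_A(t)|\le2/n_A$ for all $i$. So $\hat q_i(X^i)$ and the median of $G_A$ both lie between the order statistics of ranks $\lfloor n_A/2\rfloor\pm3$. Let $g_A$ be the distance between these two order statistics.

Write $Y=Q(W)$, with $W$ uniform on $[-1/2,1/2]$ and $Q$ odd and increasing. Then $Q(w)=(\ln(1/w))^{-1/20}$ for small $w>0$. In a given cell, the following holds outside an event of conditional probability $O(M^{-2})$ given the inputs:

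- the two order statistics of $W$ are within $M^2/n_A$ of each other, by Markov's inequality;
- the median of the $W$'s has modulus between $M^{-2}n_A^{-1/2}$ and $n^{-1/4}$, because its density is $O(\sqrt{n_A})$ and its second moment is $O(1/n_A)$.

Between these order statistics we then have $Q'\le CM^2\sqrt{n_A}/\ln n$. A union bound over the cells gives
$$\max_Ag_A\le\frac{CM^{9/2}}{\sqrt n\ln n}=o(n^{-1/2}).$$

No response falls in $[-\theta_n,\theta_n]$, where $\theta_n=Q(n^{-2})=(2\ln n)^{-1/20}$. On this interval, the empirical pinball risk of the cell $A$ is affine with slope $G_A(0)-1/2$. The median of $G_A$ minimises this risk, so
$$\hat O\le\frac1n\sum_{i=1}^n\psi(Y^i,0)-\frac{\theta_n}n\sum_An_A\big|G_A(0)-\tfrac12\big|+\max_Ag_A.$$
Given the inputs, the sum over $A$ has mean at least $c\sqrt{nM}$ and variance at most $n/4$. As in the proof of Theorem 4.1, $\hat P=n^{-1}\sum_i\psi(Y^i,0)+o_P(n^{-1/2})$. Therefore
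$$\sqrt n(\hat P-\hat O)\ge c\,\theta_n\sqrt M-o_P(1).$$
Since $\theta_n\sqrt M\asymp(\ln n)^{1/20}\to\infty$ and $\hat P\to P>0$, the claim follows. □

## References

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, 33.

Bénard, C., Biau, G., Da Veiga, S., and Scornet, E. (2022). SHAFF: Fast and consistent Shapley effect estimates via random forests. *AISTATS*, 5563–5582.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Browne, T., Fort, J.-C., Iooss, B., and Le Gratiet, L. (2017). Estimate of quantile-oriented sensitivity indices. Preprint hal-01450891.

Chen, Q., Syrgkanis, V., and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. *Advances in Neural Information Processing Systems*, 35.

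Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Elie-Dit-Cosaque, K. and Maume-Deschamps, V. (2024). Random forest based quantile-oriented sensitivity analysis indices estimation. *Computational Statistics*.

Fort, J.-C., Klein, T., and Rachdi, N. (2016). New sensitivity analysis subordinated to a contrast. *Communications in Statistics – Theory and Methods*, 45(15):4349–4364.

Gan, L., Zheng, L., and Allen, G. I. (2022). Model-agnostic confidence intervals for feature importance: a fast and powerful approach using minipatch ensembles. arXiv:2206.02088.

Maume-Deschamps, V. and Niang, I. (2018). Estimation of quantile oriented sensitivity indices. *Statistics & Probability Letters*, 134:122–127.

Meinshausen, N. (2006). Quantile regression forests. *Journal of Machine Learning Research*, 7:983–999.

Nakamura, T. and Shiraishi, H. (2025). Asymptotic theory and phase transitions for variable importance in quantile regression forests. arXiv:2511.23212.

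Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *The Annals of Statistics*, 6(3):506–514.

Soloff, J. A., Barber, R. F., and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25.

[WMP] Wang, R., Maume-Deschamps, V., and Prieur, C. Quantile oriented sensitivity analysis with random forest based on pinball loss. Preprint.

Williamson, B. D., Gilbert, P. B., Simon, N. R., and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *Journal of the American Statistical Association*, 118:1645–1658.

Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.

## A Technical results

For a box $A$ of $\mathbb R^p$ or $\mathbb R^d$, let $\mathbb P(A)$ be its probability under the law of $X$ or $X_U$. Let $F(\cdot|A)$ be the corresponding conditional distribution function of $Y$.

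Since $k_n/\ln n\to\infty$, (3.1) has the following consequences for a typical tree. If $N(A)\ge k_n$, then $s\mathbb P(A)/2\le N(A)\le2s\mathbb P(A)$. If $N(A)<k_n$, then $\mathbb P(A)\le2k_n/s$. Moreover, for $A=A_T(x)$ and $t<t'$,
$$\sup_t|F_T(t|x)-F(t|A)|\le C\sqrt\eta, \tag{A.1}$$
$$F_T(t'|x)-F_T(t|x)\ge\tfrac14\big(F(t'|A)-F(t|A)\big)-C\eta. \tag{A.2}$$
For (A.2), note that by (3.1) the count of $A\times(t,t']$ is at least half its expectation minus $C\ln n$.

**Proof of Lemma 3.1.** We first bound the sides of the leaves, by the contraction argument known for median trees (Devroye et al., 1996, Chapter 20). Let $H:\mathbb R\to[0,1]$ be nondecreasing, let $j\in U$, and let $\operatorname{len}(A)$ be the oscillation of $H(x_j)$ over a box $A$. We claim that
$$\mathbb E\operatorname{len}(A_T(X_U))\le C(K_n/n)^c. \tag{A.3}$$

Take $l=\lfloor c_1\ln(n/K_n)\rfloor$, with $c_1>0$ so small that $\gamma^ls\ge K_n$ and $4^{dl}\le(n/K_n)^{1/2}$. By (P2), all nodes down to depth $l$ exist and have at least $K_n$ points.

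Consider the sum of $N(A)\operatorname{len}(A)/s$ over the nodes of a given depth. A split on variable $j$ multiplies the contribution of a node by at most $1-\gamma$. Indeed, the lengths of the two children add up to at most that of the parent, and each child has at most a fraction $1-\gamma$ of the points. Other splits leave the contribution unchanged. By (P3), the sum at depth $l$ has mean at most $(1-\gamma\pi/p)^l$.

If the projection does not stop during the first $l$ levels, then $A_T(X_U)$ is contained in the projection of the depth-$l$ node containing $X$. If it does stop, then $X_U$ lies in a box with fewer than $k_n$ points, whose finite endpoints are thresholds of these levels. There are at most $4^{dl}$ such boxes. Hence
$$\mathbb E\operatorname{len}(A_T(X_U))\le2(1-\gamma\pi/p)^l+2\cdot4^{dl}k_n/s+n^{-5},$$
which gives (A.3).

*(a)* For a typical tree, let $\mathcal Mg(x)$ be the mean of $g$ on $A_T(x)$ under the law of $X_U$. Apply (C) to the leaves on which the mean of $|g|$ exceeds $\delta$. This gives
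$$\mathbb P\big(\mathcal M|g|(X_U)>\delta\mid T\big)\le2\,\mathbb E|g(X_U)|/\delta.$$
Take for $H$ an increasing homeomorphism onto $(0,1)$, and let $g=F(t|\cdot)$. Choose a Lipschitz function $g'$ of $(H(x_j))_{j\in U}$ with $\mathbb E|g-g'|(X_U)\le\delta^2$. Then
$$|\mathcal Mg-g|\le\mathcal M|g-g'|+|\mathcal Mg'-g'|+|g'-g|.$$
At $X_U$, the middle term tends to zero in probability by (A.3). The other two terms exceed $\delta$ with probability at most $2\delta$ and $\delta$. As $\delta$ is arbitrary, $(\mathcal Mg-g)(X_U)\to0$ in probability. Together with (A.1) and boundedness, this proves (a).

*(b)* For a typical tree, apply (C) to the leaves in which a fraction at least $a$ of the responses satisfy $|Y^i|>t$. Their union has probability at most
$$\frac4{as}\,\#\{i\in I:|Y^i|>t\},$$
whose mean is $(4/a)\mathbb P(|Y|>t)$. For an atypical tree, the event requires that $|Y^i|>t$ for some $i\in I$. By the conditional form of (3.1), this contributes at most $sn^{-5}\mathbb P(|Y|>t)$.

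*(c)* By (A.1) and Assumption 3(2),
$$v_n\le C\eta+C\,\mathbb E\operatorname{diam}\big(A_T(X_U)\cap[0,1]^d\big)^{2\tau}.$$
The first bound follows from Jensen's inequality and (A.3), with $H(u)=\min(\max(u,0),1)$. If $d=1$ and a leaf of a typical tree has at most $k_n'$ points, its length in $[0,1]$ is at most $2Lk_n'/s$. This gives the second bound. □

**Proof of Lemma 3.2.** By Assumption 3(2) and compactness, the family $F(\cdot|x)$ is tight. Choose $J=[-t_0,t_0]$ such that $F(-t_0|x)\le\alpha/2$ and $F(t_0|x)\ge(1+\alpha)/2$ for all $x$. The claims for $G=F(\cdot|x)$ then follow from Assumption 3(3).

Let $G^\circ$ be any mixture of functions $F(\cdot|A)$, where the boxes $A\subseteq[0,1]^d$ have positive probability and all contain $x$. Let $g^\circ$ be its density. We claim that
$$|G^\circ(t)-\alpha|\le\varepsilon\quad\Longrightarrow\quad g^\circ(t)\ge c. \tag{A.4}$$

Suppose that $F(t|x)\le\alpha$, the other case being symmetric. Since $G^\circ(t)\ge\alpha-\varepsilon$, the boxes with $F(t|A)\ge\alpha-2\varepsilon$ have total weight at least $\varepsilon$. Such a box contains both $x$ and a point where $F(t|\cdot)\ge\alpha-2\varepsilon$. By continuity, it contains a point $x'$ with $F(t|x')\in[\alpha-2\varepsilon,\alpha]$.

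Fix $\varrho\in(0,1)$ with $L(\varrho\sqrt d)^\tau\le2\varepsilon$. The box $x'+\varrho(A-x')$ is contained in $A$ and has probability at least $\varrho^dL^{-2}\mathbb P(A)$. On it, $|F(t|\cdot)-\alpha|\le4\varepsilon$, so $f(t|\cdot)\ge1/L$. This proves (A.4) with $c=\varepsilon\varrho^dL^{-3}$.

Now let $G$ be a mixture as in the lemma. Form $G^\circ$ from the boxes $A_T(x)\cap[0,1]^d$ of its typical trees, with renormalised weights. By (A.1),
$$\sup_t|G(t)-G^\circ(t)|\le C\sqrt\eta+1/n\le\varepsilon/2.$$
Hence $G(-t_0)<\alpha\le G(t_0)$, and the $\alpha$-quantile of $G$ lies in $J$.

Let $\eta\le r\le\varepsilon/2$, and suppose that $t<t'$ both satisfy $|G-\alpha|\le r$. Then $|G^\circ-\alpha|\le\varepsilon$ on $[t,t']$. By (A.2) and (A.4),
$$2r\ge G(t')-G(t)\ge c(t'-t)-C\eta,$$
so $t'-t\le Cr$. For $r>\varepsilon/2$, (3.2) holds because $J$ is bounded. □
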